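\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{counterexample}[equation]{Counterexample}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\AB}{A\times B}
\newcommand{\Pc}{P(\mu,\nu,c)}
\newcommand{\PS}{P_S}
\newcommand{\D}{\Delta_{\pi,\gamma}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$\ \emph{#1.}}

\title[Optimal plans and bounded potentials]{Bounded potentials characterize the optimal plans of the Monge-Kantorovich problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, infinite cost, Kantorovich potential, cyclical monotonicity}

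\begin{document}

\begin{abstract}
Optimal transport plans are characterized for every Borel cost $c$ with values in $[0,\infty]$. A plan $\pi$ of finite cost is optimal if and only if, for each competitor $\gamma$ of finite cost, the relations $u\oplus v=c$, $\pi$-a.e.\ and $u\oplus v\le c$, $\gamma$-a.e.\ can be realized with $|u\oplus v|\le K$ outside a set of mass $o(1/K)$. This rate is sharp. Unbounded potentials with no exceptional set exist as soon as $\{c<\infty\}$ has positive product measure in almost every irreducible component. This is the case for convex and for causal constraints between absolutely continuous marginals.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For lower semicontinuous costs with infinite values, C.~L\'eonard \cite{Leo11} obtained a sufficient condition of optimality, and showed that an approximate form of it is necessary. We determine how good the approximation has to be. The outcome is one condition which is both necessary and sufficient, for all Borel costs (Theorem \ref{main}). We also give a criterion under which no approximation is needed (Theorems \ref{exact} and \ref{geom}).

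\subsection*{Transport with forbidden transitions}
Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $A$ and $B$. Let $c:\AB\to[0,\infty]$ be Borel and put $S=\{c<\infty\}$. A \emph{plan} is a probability measure on $\AB$ with marginals $\mu$ and $\nu$. It is \emph{finite} if it integrates $c$, and $\Pc$ is the set of finite plans, which we assume nonempty. An \emph{optimal plan} is a solution of
\begin{equation}\tag{MK}
\textsl{minimize }\int c\,d\pi\textsl{ over }\pi\in\Pc .
\end{equation}
A plan is \emph{$c$-cyclically monotone} if it is carried by a Borel set $\Gamma\subset S$ such that $\sum_{i=1}^n c(a_i,b_i)\le\sum_{i=1}^n c(a_{i+1},b_i)$ whenever $(a_i,b_i)\in\Gamma$ and $a_{n+1}=a_1$. We write $f\oplus g(a,b)=f(a)+g(b)$.

The reference results for Borel costs are due to M.~Beiglb\"ock, M.~Goldstern, G.~Maresch and W.~Schachermayer; see also the survey \cite{DKW}.

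\begin{theorem}[\cite{BGMS09,BS11}]\label{old}
Let $\pi$ be a finite plan.
\begin{enumerate}[(a)]
\item If $\pi$ is optimal, it is $c$-cyclically monotone.
\item The converse holds if $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set.
\item If $\mu\otimes\nu(S)=1$, then $\pi$ is optimal if and only if there are $[-\infty,\infty)$-valued Borel functions with $f\oplus g\le c$ everywhere and $f\oplus g=c$, $\pi$-a.e.
\end{enumerate}
\end{theorem}

The next result makes no assumption on the size of $S$.

\begin{theorem}[\cite{Leo11}]\label{leo}
Let $c\ge1$ be lower semicontinuous and $\pi\in\Pc$.
\begin{enumerate}[(a)]
\item The plan $\pi$ is optimal if some measurable $f$ and $g$ satisfy
\begin{equation}\label{L}
\left\{\begin{array}{ll}
f\oplus g\le c&\gamma\text{-a.e., for all }\gamma\in\Pc,\\
f\oplus g=c&\pi\text{-a.e.}
\end{array}\right.
\end{equation}
\item Let $\pi$ be optimal, $\epsilon>0$, and let $p$ be a probability measure which integrates $c$. There are a number $K$, a function $h$, a set $D$ with $\int_D(1+c)\,d\pi\le\epsilon$, and bounded continuous $u,v$, such that: $h=c$, $\pi$-a.e.\ outside $D$; $-Kc\le h\le c$, $(\pi+p)$-a.e.; $-Kc\le u\oplus v\le c$ everywhere; and $\|h-u\oplus v\|_{L^1(\pi+p)}\le\epsilon$.
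\end{enumerate}
\end{theorem}

Part (b) is stated in \cite{Leo11} with $K=1/\epsilon$. Counterexample \ref{ex3} shows that this value cannot be kept in general.

Condition \eqref{L} is not necessary \cite[Example 4.3]{BS11}. The closest substitute for Borel costs is due to Beiglb\"ock, L\'eonard and Schachermayer \cite[Theorem 3.1]{BLS12}. Relative to any one finite plan, it provides a dual optimizer whose regular part is an almost everywhere limit of sums $u_n\oplus v_n$. In that result, as in Theorem \ref{leo}-(b), the sums need not be equal to $c$ anywhere, and their size is unrelated to the error.

\subsection*{The aim of this paper}
We measure the failure of \eqref{L} by the mass on which it fails. For two finite plans $\pi,\gamma$ and $K>0$, define
\[
\D(K)=\inf\big\{\pi(u\oplus v\ne c)+\gamma(u\oplus v>c)\big\},
\]
where $u$ and $v$ are continuous and $|u\oplus v|\le K$ on the whole of $\AB$. Our main result, proved in Section \ref{sec-main}, is the following.

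\begin{theorem}\label{main}
Let $c:\AB\to[0,\infty]$ be Borel. A finite plan $\pi$ is optimal if and only if
\begin{equation}\label{rate}
\lim_{K\to\infty}K\D(K)=0\quad\text{for all }\gamma\in\Pc .
\end{equation}
Moreover, any two finite plans satisfy
\begin{equation}\label{lower}
\int c\,d\pi-\int c\,d\gamma\le\liminf_{K\to\infty}K\D(K),
\end{equation}
and if $\pi$ is optimal,
\begin{equation}\label{upper}
\D(K)\le\frac1K\int c\,d\gamma\quad\text{for all }K>0.
\end{equation}
\end{theorem}

Let us compare it with Theorem \ref{leo}.
\begin{enumerate}[-]
\item The cost is only Borel, a duality gap is allowed, and the same condition is necessary and sufficient.
\item The auxiliary function $h$ has disappeared. Outside the exceptional set, $c$ is $\pi$-a.e.\ exactly a sum of two continuous functions.
\item Potentials of size $1/\epsilon$ leave an exceptional mass $o(\epsilon)$. A mass $O(\epsilon)$ would not be sufficient, and no prescribed rate faster than $\epsilon$ is necessary (Counterexamples \ref{ex1} and \ref{ex2}).
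\item In exchange, the potentials depend on $\gamma$, and $u\oplus v\le c$ may fail on the exceptional set. Requiring this inequality everywhere would destroy the rate (Counterexample \ref{ex3}). Proposition \ref{lsc} gives what remains true everywhere when $c$ is lower semicontinuous.
\end{enumerate}

Our second question is when the exceptional set can be removed. Let $\PS$ be the set of plans carried by $S$. Call a pair of Borel sets $(U,V)$ \emph{saturated} if $\1_U(a)=\1_V(b)$, $\PS$-a.e. Choose saturated pairs $(U_n,V_n)$ such that the $\1_{U_n}$ are $L^1(\mu)$-dense among all such $\1_U$, and set $z_A=(\1_{U_n})_n$ and $z_B=(\1_{V_n})_n$. These \emph{labels} take their values in $Z=\{0,1\}^{\mathbb N}$. Only two of their properties will be used:
\begin{enumerate}[-]
\item $z_A(a)=z_B(b)$, $\PS$-a.e.;
\item up to null sets, every saturated pair is $(z_A^{-1}E,z_B^{-1}E)$ for some Borel set $E\subset Z$.
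\end{enumerate}
Let $\lambda$ be the common law of $z_A$ and $z_B$. The conditional measures $(\mu_z,\nu_z)$ given the label $z$ are the \emph{irreducible components} of the problem.

\begin{theorem}\label{exact}
Let $c$ be Borel and assume that
\begin{equation}\label{H}
\mu_z\otimes\nu_z(S)>0\quad\text{for $\lambda$-a.e.\ }z.
\end{equation}
For a finite plan $\pi$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\pi$ is optimal;
\item $\pi$ is $c$-cyclically monotone;
\item there are $[-\infty,\infty)$-valued Borel functions with $f\oplus g\le c$ everywhere on $\{z_A=z_B\}$ and $f\oplus g=c$, $\pi$-a.e.
\end{enumerate}
In particular, every optimal plan satisfies \eqref{L}.
\end{theorem}

\begin{theorem}\label{geom}
Condition \eqref{H} holds in each of the following cases.
\begin{enumerate}[(a)]
\item Some plan in $\PS$ is absolutely continuous with respect to $\mu\otimes\nu$.
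\item $A=B=\R^d$, both marginals are absolutely continuous, and $S=\{(x,y);y-x\in C\}$ for a Borel convex set $C$.
\item $A=B$ is a smooth globally hyperbolic spacetime, both marginals are absolutely continuous, and $S$ is the causal relation $J^+$.
\end{enumerate}
\end{theorem}

These two results are proved in Sections \ref{sec-exact} and \ref{sec-geom}. Case (a) covers the hypotheses of Theorem \ref{old}-(b,c). Building potentials on cyclically connected classes is the method of \cite{BGMS09} and of S.~Bianchini and L.~Caravenna \cite{BC10}. Deriving connectedness from the absence of saturated pairs is done in \cite{ASW} for continuous costs, and in \cite{KS20}.

For closed $C$, the decompositions into cyclically connected sets of Bianchini with S.~Daneri \cite{BD18} and with M.~Bardelloni \cite{BB} come close to case (b), and \cite[Remark 1.6]{BB} points out that potentials follow on each set. Our argument for (b) is short and does not need $C$ to be closed. For relativistic and Lorentzian costs, potentials satisfying the inequality everywhere are known under supercritical or strictly timelike hypotheses \cite{BPP18,KS20}, and lightlike transport obstructs them \cite[Theorem 2.12]{KS20}. Case (c) includes the lightlike transport.

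\subsection*{Notation}
\begin{enumerate}[-]
\item A property holds $\PS$-a.e.\ if it holds $\gamma$-a.e.\ for all $\gamma\in\PS$.
\item A \emph{sum} is a function $\varphi=u\oplus v$ with $u,v$ bounded and Borel. The space of sums is $\Sigma$, and $\|\varphi\|=\sup_{\AB}|\varphi|$. A sum has the same integral under all plans.
\item $\Leb$ is the Lebesgue measure and $|E|=\Leb(E)$.
\end{enumerate}
By the theorems of Lusin and Tietze, a bounded Borel function $u$ agrees outside a set of small measure with a continuous function valued in $[\inf u,\sup u]$. Hence $\D(K)$ may be computed over all $\varphi\in\Sigma$ with $\|\varphi\|\le K$.

\section{Rounding a sum}

We reduce potentials modulo a randomly shifted grid. The device is familiar in approximation algorithms, see for instance \cite{Aro98}. Fine grids will turn approximate equalities into exact ones, and a coarse grid will control the size.

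\begin{lemma}\label{round}
Let $\varphi\in\Sigma$, $L>0$, and let $\theta$ be uniform on $[0,L)$. There is a random sum $R^\theta_L\varphi=u_\theta\oplus v_\theta$ with $0\le u_\theta\le L$ and $-L\le v_\theta\le0$ such that, at every point of $\AB$,
\[
\mathbb P(R^\theta_L\varphi\ne\varphi)=\min(1,|\varphi|/L),\qquad
\mathbb P(R^\theta_L\varphi>\varphi)=\min(1,\varphi^-/L).
\]
\end{lemma}

\begin{proof}
Write $\varphi=u\oplus v$ and $r(s)=s-L\lfloor s/L\rfloor$. Put $u_\theta=r(\theta+u)$ and $v_\theta=-r(\theta-v)$. With $s=\theta-v(b)$,
\[
R^\theta_L\varphi=\varphi-LJ,\qquad J=\lfloor(s+\varphi)/L\rfloor-\lfloor s/L\rfloor .
\]
If $J\neq0$, it has the sign of $\varphi$. Since $s$ is uniform modulo $L$, this happens with probability $\min(1,|\varphi|/L)$.
\end{proof}

\begin{lemma}\label{fine}
Let $m$ be a finite measure on $\AB$, and let $\varphi_n\in\Sigma$ converge $m$-a.e.\ to a real function $\psi$. There are $\tilde\varphi_n\in\Sigma$ such that $\|\tilde\varphi_n-\varphi_n\|\to0$ and $m(\tilde\varphi_n\ne\psi)\to0$.
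\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and put $L_k=\epsilon2^{-k}$, $k\ge1$. By dominated convergence there are $N_k$ such that
\[
\int\min(1,|\varphi_i-\varphi_j|/L_k)\,dm\le\epsilon2^{-k},\qquad i,j\ge N_k.
\]
Given $n\ge N_1$, choose $n=n_1<n_2<\cdots$ with $n_k\ge N_k$, and set $d_k=\varphi_{n_{k+1}}-\varphi_{n_k}$. Lemma \ref{round} and Fubini's theorem provide $\theta_k$ with $m(R^{\theta_k}_{L_k}d_k\ne d_k)\le\epsilon2^{-k}$. Define
\[
\tilde\varphi=\varphi_n+\sum_{k\ge1}R^{\theta_k}_{L_k}d_k .
\]
The series of the functions on $A$ and of the functions on $B$ both converge uniformly, so $\tilde\varphi\in\Sigma$ and $\|\tilde\varphi-\varphi_n\|\le\epsilon$. Outside a set of measure at most $\epsilon$, the series telescopes and $\tilde\varphi=\psi$. This is possible for each $\epsilon$ and all large $n$, which proves the lemma.
\end{proof}

\begin{lemma}\label{coarse}
Let $\pi,\gamma$ be finite measures, and let the real function $\psi$ be a $(\pi+\gamma)$-a.e.\ limit of sums. For all $\varphi_0\in\Sigma$ and $K>\|\varphi_0\|$,
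\[
\inf_{\varphi\in\Sigma,\ \|\varphi\|\le K}\big\{\pi(\varphi\ne\psi)+\gamma(\varphi>\psi)\big\}
\le\frac{\int|\varphi_0-\psi|\,d\pi+\int(\varphi_0-\psi)^+\,d\gamma}{K-\|\varphi_0\|}.
\]
\end{lemma}

\begin{proof}
Given $\epsilon>0$, Lemma \ref{fine} yields $\tilde\varphi\in\Sigma$ with $(\pi+\gamma)(\tilde\varphi\ne\psi)\le\epsilon$. Put $L=K-\|\varphi_0\|$ and
\[
\varphi^\theta=\varphi_0+R^\theta_L(\tilde\varphi-\varphi_0).
\]
Then $\|\varphi^\theta\|\le K$, however large $\tilde\varphi$ is. At a point where $\tilde\varphi=\psi$, Lemma \ref{round} gives
\[
\mathbb P(\varphi^\theta\ne\psi)\le|\varphi_0-\psi|/L,\qquad
\mathbb P(\varphi^\theta>\psi)\le(\varphi_0-\psi)^+/L .
\]
So the mean of $\pi(\varphi^\theta\ne\psi)+\gamma(\varphi^\theta>\psi)$ exceeds the announced bound by at most $\epsilon$. Let $\epsilon\to0$.
\end{proof}

It matters that only a positive part is integrated against $\gamma$. Dual optimizers may have a singular part \cite{BLS12}, so that convergence in $L^1(\gamma)$ is not available below.

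\section{A characterization of optimality}\label{sec-main}

This section contains the proof of Theorem \ref{main} and the examples which show that it is sharp.

\subsection{The condition is sufficient}
We prove \eqref{lower}. Suppose that its right-hand side $\ell$ is finite. Choose $K_n\to\infty$ and $\varphi_n\in\Sigma$ with $\|\varphi_n\|\le K_n$ such that $m_n=\pi(\varphi_n\ne c)+\gamma(\varphi_n>c)$ satisfies $K_nm_n\to\ell$. Since $\int\varphi_n\,d\pi=\int\varphi_n\,d\gamma$ and $c\ge0$,
\[
\int c\,d\pi-\int c\,d\gamma=\int(c-\varphi_n)\,d\pi+\int(\varphi_n-c)\,d\gamma
\le\int_{\{\varphi_n\ne c\}}c\,d\pi+K_nm_n .
\]
The last integral tends to $0$, because $m_n\to0$ and $c\in L^1(\pi)$. This gives \eqref{lower}, and hence \eqref{rate} implies that $\pi$ is optimal.

\subsection{The condition is necessary}
The next lemma is essentially part of \cite[Theorem 3.1]{BLS12}. We include a direct proof.

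\begin{lemma}\label{approx}
Let $\pi$ be optimal, $\gamma\in\Pc$ and $m=\pi+\gamma$. There are $\psi\in L^1(m)$ and $\varphi_n\in\Sigma$ such that
\begin{enumerate}[(a)]
\item $\psi=c$, $\pi$-a.e., $\psi\le c$, $\gamma$-a.e., and $\int\psi\,d\gamma\ge\int c\,d\pi$;
\item $\varphi_n\to\psi$, $m$-a.e., and $\int|\varphi_n-\psi|\,d\pi+\int(\varphi_n-\psi)^+\,d\gamma\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I=\int c\,d\pi$ and consider the convex subset of $L^1(m)$
\[
\mathcal C=\Big\{\varphi+h;\ \varphi\in\Sigma,\ \int\varphi\,d\pi=I,\ h\in L^1(m),\ h\ge0\Big\}.
\]
Suppose that $c$ is not in its closure. The Hahn-Banach theorem gives a nonzero $\rho\in L^\infty(m)$ with $\int c\rho\,dm<\inf_{F\in\mathcal C}\int F\rho\,dm$. As the infimum is finite, $\rho\ge0$ and $\rho m$ vanishes on the sums of mean zero. Hence $\rho m$ is a positive multiple of a plan $\pi'$. Taking for $F$ the constant $I$, we get $\int c\,d\pi'<I$, a contradiction.

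There are therefore $\varphi_n\in\Sigma$ with $\int\varphi_n\,d\pi=\int\varphi_n\,d\gamma=I$ and $\int(\varphi_n-c)^+\,dm\to0$. From $|t|=2t^+-t$ we see that $\varphi_n\to c$ in $L^1(\pi)$ and that $(\varphi_n)$ is bounded in $L^1(m)$. These properties pass to the Ces\`aro means of a subsequence. By Koml\'os' theorem \cite{Kom67}, we may thus assume that $\varphi_n\to\psi\in L^1(m)$ almost everywhere. Then $\psi\le c$, $m$-a.e.\ and $\psi=c$, $\pi$-a.e. Next,
\[
(\varphi_n-\psi)^+\le(\varphi_n-c)^++(\min(\varphi_n,c)-\psi)^+ .
\]
The last term tends to $0$ a.e.\ and is dominated by $c-\psi$, which proves (b). Finally, $\int\psi\,d\gamma\ge I-\int(\varphi_n-\psi)^+\,d\gamma\to I$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $\pi$ be optimal and $\gamma$ finite, and take $\psi,\varphi_n$ from Lemma \ref{approx}. By (a), $\D(K)$ is at most the infimum in Lemma \ref{coarse}. Apply that lemma with $\varphi_0=\varphi_n$ for a fixed $n$:
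\[
\limsup_{K\to\infty}K\D(K)\le\int|\varphi_n-\psi|\,d\pi+\int(\varphi_n-\psi)^+\,d\gamma .
\]
Letting $n\to\infty$ gives \eqref{rate}. The choice $\varphi_0=0$ gives
\[
K\D(K)\le\int c\,d\pi+\int\psi^-\,d\gamma\le\int\psi\,d\gamma+\int\psi^-\,d\gamma=\int\psi^+\,d\gamma\le\int c\,d\gamma,
\]
which is \eqref{upper}.
\end{proof}

\subsection{Lower semicontinuous costs}
If one gives up the rate, exact equality is compatible with an approximate inequality everywhere, and $\gamma$ may be replaced by any measure.

\begin{proposition}\label{lsc}
Let $c$ be lower semicontinuous, $\pi$ optimal, $p$ a finite measure on $\AB$ and $\epsilon>0$. Some $\varphi\in\Sigma$ satisfies $\varphi\le c+\epsilon$ everywhere and
\[
\pi(\varphi\ne c)+p(\varphi>c)+\|c-\varphi\|_{L^1(\pi)}\le\epsilon .
\]
\end{proposition}

\begin{proof}
Kantorovich duality \cite{Kel84,Leo11} provides sums $\varphi_n\le c$ which converge to $c$ in $L^1(\pi)$. Any sequence of nonnegative measurable functions has convex combinations of its tails which converge a.e.\ in $[0,\infty]$ \cite[Lemma A1.1]{DS94}. So we may assume that $c-\varphi_n$ has a limit $e$, $(\pi+p)$-a.e.\ on $S$. Note that $e=0$, $\pi$-a.e. Apply Lemma \ref{fine} with $\psi=c$ to the restriction of $\pi+p$ to $S\cap\{e=0\}$. At almost every other point, $\tilde\varphi_n<c$ for large $n$. Hence $\varphi=\tilde\varphi_n$ works for large $n$.
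\end{proof}

\subsection{Counterexamples}

\begin{counterexample}[The rate $O(1/K)$ is not sufficient]\label{ex1}
We use the example of L.~Ambrosio and A.~Pratelli \cite{AP03}. Let $T$ be an irrational rotation of the circle, with $\mu=\nu=\Leb$. Put $c=1$ on the diagonal, $c=0$ on the graph of $T$, and $c=\infty$ elsewhere. The diagonal plan $\pi$ is not optimal.

Take a Rokhlin tower $E,TE,\dots,T^{n-1}E$ of measure at least $1-\epsilon$. Let $v=-i$ on $T^iE$, $v=0$ elsewhere, and $u=1-v$. Then $\|u\oplus v\|\le n$ and $u\oplus v=c$ on the diagonal. The inequality $u\oplus v\le c$ can fail only when $a$ is in the top level or outside the tower. Hence $\D(n)\le1/n$ for every finite plan $\gamma$. For the plan carried by the graph of $T$, both sides of \eqref{lower} are equal to $1$.
\end{counterexample}

\begin{counterexample}[No faster rate is necessary]\label{ex2}
Let $A=B=\{1,2,\dots\}$. Put $c(a,b)=1$ for $b\le a$, $c(a,a+1)=2$, and $c=\infty$ otherwise. Let $(r_n)$ be a nonincreasing probability vector, and let $\pi$ give mass $r_n/2$ to each of $(n,n)$ and $(n,n+1)$. The function $1-a+b$ satisfies \eqref{L}, so $\pi$ is optimal between its marginals.

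If $\|u\oplus v\|\le K$, the oscillation of $v$ is at most $2K$. If $u\oplus v=c$ at both $(n,n)$ and $(n,n+1)$, then $v(n+1)=v(n)+1$. So one of these equalities fails among any $N=\lfloor2K\rfloor+1$ consecutive values of $n$, and
\[
\Delta_{\pi,\pi}(K)\ge\frac12\sum_{j\ge1}r_{jN}\ge\frac1{2N}\sum_{n\ge N}r_n .
\]
The tails of $(r_n)$ may tend to $0$ as slowly as one likes.
\end{counterexample}

\begin{counterexample}[The inequality cannot be required everywhere]\label{ex3}
Keep the preceding example, with $r_n$ proportional to $n^{-3/2}$. Let $\varphi=u\oplus v$ satisfy $-Kc\le\varphi\le c$. Call $n$ good if $\varphi\ge c-1/4$ at $(n,n)$ and at $(n,n+1)$. For good $n<n'$,
\begin{gather*}
v(n+1)-v(n)\ge\tfrac34,\qquad v(n')-v(n+1)=\varphi(n',n')-\varphi(n',n+1)\ge-\tfrac14,\\
v(n')-v(n)=\varphi(n',n')-\varphi(n',n)\le1+K .
\end{gather*}
Thus at most $2K+3$ integers are good, and $\pi(\varphi<c-1/4)$ is at least of order $K^{-1/2}$. On the other hand, the conclusion of Theorem \ref{leo}-(b) implies $\pi(u\oplus v<c-1/4)\le5\epsilon$. It therefore fails with $K=1/\epsilon$ for small $\epsilon$.
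\end{counterexample}

\section{A necessary condition without exceptional set}\label{sec-exact}

We now prove Theorem \ref{exact}. The following facts are taken from \cite[Chapter 7]{BeSh78}. Analytic sets are universally measurable. The measure of the section of an analytic set under a Borel kernel has analytic superlevel sets. A Borel map on a Borel set has a universally measurable section on its image, and such a section is Borel outside a null set.

\subsection{The components are connected}
Put $S^*=S\cap\{z_A=z_B\}$, and write $z(w)$ for the label of $w\in S^*$. Let $\pi\in\PS$ be carried by a Borel set $\Gamma\subset S^*$. After deleting a null set of labels, we may assume that its conditional measures $\pi_z$ have marginals $\mu_z,\nu_z$ and are carried by the points of $\Gamma$ with label $z$. For $w=(a,b)$ and $w'=(a',b')$ in $\Gamma$, write $w\to w'$ if $(a',b)\in S^*$. This relation is reflexive. Its transitive closure $\preceq$ is analytic.

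\begin{lemma}\label{connect}
Under \eqref{H}, there are a Borel set $\Gamma_0\subset\Gamma$ with $\pi(\Gamma_0)=1$ and a Borel map $\xi:Z\to\Gamma$ such that $\xi(z(w))\preceq w\preceq\xi(z(w))$ for all $w\in\Gamma_0$.
\end{lemma}

\begin{proof}
\step{A zero-one law} Let $R\subset\Gamma$ be analytic and forward invariant: $w\in R$ and $w\to w'$ imply $w'\in R$. Let $U$ and $V$ be its projections. As $(a,b)\to(a,b')$ for any two such points of $\Gamma$, we have $R=\Gamma\cap(U\times B)$, whence $\mu(U)\le\nu(V)$. If $(a',b)\in S^*$, $b\in V$ and $a'$ lies in the projection of $\Gamma$, then $a'\in U$. So every $\gamma\in\PS$ satisfies $\nu(V)=\gamma(U\times V)\le\mu(U)$. Thus $(U,V)$ is saturated up to null sets, and $\pi_z(R)\in\{0,1\}$ for a.e.\ $z$. Exchanging $A$ and $B$ gives the same result for backward invariant sets.

\step{Almost all pairs are related} Let $h(w)=\pi_{z(w)}\{w';w\preceq w'\}$. Since $h(a,b)\ge\mu_z\{a';(a',b)\in S\}$, we have $\int h\,d\pi_z\ge\mu_z\otimes\nu_z(S)>0$. The set $\{h>0\}$ is analytic and backward invariant, so $h>0$, $\pi$-a.e.

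Suppose that $\pi(h<1)>0$. Then there is a Borel section $\zeta$ of $z(\cdot)$, defined on a set $Z_1$ of positive measure, such that $0<h\circ\zeta<1$. The set $\{w;z(w)\in Z_1,\ \zeta(z(w))\preceq w\}$ is analytic and forward invariant, and it contradicts the zero-one law. Therefore $\pi_z\otimes\pi_z(\preceq)=1$ for a.e.\ $z$.

By Fubini's theorem, $\pi$-almost every point both precedes and follows $\pi_z$-almost every point with the same label $z$. Choose for $\xi(z)$ such a point, in a Borel way for a.e.\ $z$, and extend $\xi$ by a constant.
\end{proof}

\subsection{Construction of the potentials}
\begin{proof}[Proof of Theorem \ref{exact}]
The implication (i)$\Rightarrow$(ii) is Theorem \ref{old}-(a).

\step{Proof of (ii)$\Rightarrow$(iii)} Take a $c$-cyclically monotone set $\Gamma\subset S^*$ which carries $\pi$, and apply Lemma \ref{connect}. Following Rockafellar and R\"uschendorf, put
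\[
F(a)=\inf\sum_{i=0}^n\big[c(a_{i+1},b_i)-c(a_i,b_i)\big],
\]
where the infimum is over all chains $\xi(z_A(a))=(a_0,b_0)\to\dots\to(a_n,b_n)$ in $\Gamma$, with $a_{n+1}=a$. The sets $\{F<t\}$ are analytic.

Let $w=(a,b)\in\Gamma_0$. A chain from $\xi(z(w))$ to $w$ shows that $F(a)<\infty$. A fixed chain from $w$ back to $\xi(z(w))$ closes every competitor into a cycle, so $F(a)>-\infty$ by cyclical monotonicity. Appending $w$ to the competitors gives
\begin{equation}\label{rock}
F(a')\le F(a)+c(a',b)-c(a,b)\quad\text{whenever }z_A(a')=z_B(b).
\end{equation}
Choose a Borel set $A_0$ of full measure, contained in the projection of $\Gamma_0$, on which $F$ is Borel. Define
\[
G(b)=\sup\{c(a,b)-F(a);\ a\in A_0,\ (a,b)\in\Gamma_0\},\qquad\sup\emptyset=-\infty .
\]
This function is universally measurable. By \eqref{rock}, $F(a')+G(b)\le c(a',b)$ for $a'\in A_0$ with $z_A(a')=z_B(b)$. In particular $G<\infty$. Let $B_0$ be a Borel set of full measure on which $G$ is Borel. Set $f=F$ on $A_0$, $g=G$ on $B_0$, and $f=g=-\infty$ elsewhere. Then $f\oplus g\le c$ on $\{z_A=z_B\}$, with equality on $\Gamma_0\cap(A_0\times B_0)$.

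\step{Proof of (iii)$\Rightarrow$(i)} Setting $c=\infty$ outside $\{z_A=z_B\}$ changes neither the finite plans nor their costs. We then have $f\oplus g\le c$ everywhere. By \cite[Lemma 1.1]{BS11}, such a function $f\oplus g$ has the same integral under all finite plans. So $\int c\,d\pi=\int f\oplus g\,d\gamma\le\int c\,d\gamma$ for all $\gamma\in\Pc$.
\end{proof}

\section{Convex and causal constraints}\label{sec-geom}

It remains to prove Theorem \ref{geom}.

\subsection{Absolutely continuous plans}
Let $\gamma\in\PS$ with $\gamma\ll\mu\otimes\nu$. The pairs whose common label is not an atom of $\lambda$ form a $\mu\otimes\nu$-null set, so $\lambda$ is purely atomic. For each atom $z$, the set $S\cap\{z_A=z_B=z\}$ is charged by $\gamma$, hence by $\mu\otimes\nu$. This proves (a).

Such a plan exists under the hypothesis of Theorem \ref{old}-(b). Indeed, split a finite plan into countably many parts carried by open rectangles which avoid the closed set, and replace each part by the normalized product of its marginals.

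\subsection{Pieces of plans}
A \emph{piece} is a nonnegative measure $\sigma$ such that $\sigma\le M\gamma$ for some $M<\infty$ and $\gamma\in\PS$. We use three remarks.
\begin{enumerate}[(P1)]
\item Finite sums and minorants of pieces are pieces. So is any measure $\sigma'$ on $S$ with the same marginals as a piece $\sigma$, since $\gamma+(\sigma'-\sigma)/M\in\PS$.
\item For any piece, almost every $(a,b)$ has a common label $z$ and lies in $\supp\mu_z\times\supp\nu_z$.
\item Let $\alpha,\beta$ be Borel maps into a standard Borel space with $\alpha(a)=\beta(b)$, $\PS$-a.e. For a.e.\ $z$, they are equal to one and the same constant, $\mu_z$-a.e.\ and $\nu_z$-a.e.\ respectively. This is because the pairs $(\alpha^{-1}E,\beta^{-1}E)$ are saturated.
\end{enumerate}

We prove (b) and (c) by contradiction. If \eqref{H} fails, condition $\mu$ and $\nu$ on the set of labels where it fails. The new plans on $S$ are the normalized restrictions of the old ones, so the same labels can be used. We may therefore assume that
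\begin{equation}\label{null}
\mu_z\otimes\nu_z(S)=0\quad\text{for a.e.\ }z.
\end{equation}
Points are now written $(x,y)$, and $\gamma_x,\gamma^y$ are the conditional laws of a plan $\gamma$ given $x$ and given $y$.

\subsection{Convex constraints}
Put $e_t(x,y)=(1-t)x+ty$. The next lemma adapts a density estimate of T.~Champion and L.~De Pascale \cite{CDP11}.

\begin{lemma}\label{interp}
Let $E$ be a bounded Borel set and $Q$ a compact convex set. Let $\sigma$ be carried by $\{y-x\in Q\}$ and have first marginal $\Leb_{|E}$. There is a measure $\tilde\sigma$ on $\{y-x\in Q\}$, with the same marginals, such that $(e_t)_\#\tilde\sigma\to\Leb_{|E}$ in total variation as $t\to0$.
\end{lemma}

\begin{proof}
Move the points $y$ by at most $1/n$, so that the second marginal becomes a finitely supported measure $\nu_n$. Let $Q_n$ be the closed $1/n$-neighborhood of $Q$. Let $\sigma_n=\sum_jm_j\otimes\delta_{y_j}$ minimize the integral of $|y-x|^2$ among the couplings of $\Leb_{|E}$ and $\nu_n$ carried by $\{y-x\in Q_n\}$.

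For $0<t<1$, each measure $(e_t)_\#(m_j\otimes\delta_{y_j})$ is at most $(1-t)^{-d}\Leb$. These measures are mutually singular. Otherwise, exchange the targets along a common minorant of two of them. This replaces displacements $w\ne w'$ in $Q_n$ by $tw+(1-t)w'$ and $tw'+(1-t)w$, which lie in $Q_n$, and it lowers the sum of the squares by $2t(1-t)|w-w'|^2$. Hence $(e_t)_\#\sigma_n\le(1-t)^{-d}\Leb$.

A weak cluster point $\tilde\sigma$ of $(\sigma_n)$ has the required marginals and support, and satisfies the same bound. The densities $\rho_t$ of $(e_t)_\#\tilde\sigma$ are bounded and converge weakly to $\1_E$ as $t\to0$. So $\int_E\rho_t\to|E|=\int\rho_t$, and
\[
\tfrac12\|\rho_t-\1_E\|_1\le((1-t)^{-d}-1)|E|+\int_{E^c}\rho_t\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{switch}
Let $\gamma\in\PS$ and let $Q_0,\dots,Q_k$ be compact convex subsets of $C$, $k\ge1$. Let $E$ be a bounded Borel set with $|E|>0$ on which the functions $\frac{d\mu}{dx}(x)\,\gamma_x(x+Q_i)$ are bounded away from $0$. Put $\sigma_i=\1_E(x)\,dx\,\gamma_x(dy\,|\,x+Q_i)$.

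For $0<t<1/k$, there is a measure $\kappa_t$ on the families $(x_i,y_i)_{0\le i\le k}$ with $x_i\in E$ and $w_i:=y_i-x_i\in Q_i$, such that:
\begin{enumerate}[(a)]
\item the mass of $\kappa_t$ tends to $|E|$ as $t\to0$, and the law of $y_0$ is at most the second marginal of $\sigma_0$;
\item $x_i-x_{i-1}=it(w_{i-1}-w_i)$ for $1\le i\le k$, $\kappa_t$-a.e.;
\item the laws of $(x_i,y_i)$, $(x_i,y_{i-1})$ and $(x_0,y_k)$ are pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\sigma_i$ are pieces, and so are the $\tilde\sigma_i$ given by Lemma \ref{interp}. By that lemma, the probability measures $\tilde\sigma_{i-1}/|E|$ and $\tilde\sigma_i/|E|$ can be coupled so that $e_{it}(x_{i-1},y_{i-1})=e_{it}(x_i,y_i)$ with probability $1-o(1)$. Glue these $k$ couplings, restrict to the event that all the equalities hold, and multiply by $|E|$. This gives (a) and (b). From (b),
\begin{equation}\label{bary}
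\begin{split}
y_{i-1}-x_i&=(1-it)w_{i-1}+it\,w_i,\\
y_k-x_0&=t(w_0+\dots+w_{k-1})+(1-kt)w_k .
\end{split}
\end{equation}
These vectors belong to $C$. The sum of the laws of $(x_0,y_k)$ and of the $(x_i,y_{i-1})$ has the same marginals as the sum of the laws of the $(x_i,y_i)$. So (c) follows from (P1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}-(b)]
\step{Maximal plans} We select a plan with the largest supports, as in \cite{DMT19}. For $\gamma\in\PS$, let $L_\gamma(x)$ and $L'_\gamma(y)$ be the affine hulls of $\supp\gamma_x$ and $\supp\gamma^y$. They are Borel maps: the span of $\{1\}\times L_\gamma(x)$ is the range of the matrix $\int(1,y)\otimes(1,y)\,(1+|y|^2)^{-1}\gamma_x(dy)$. Countable mixtures of plans enlarge these hulls, so $\int\dim L_\gamma\,d\mu+\int\dim L'_\gamma\,d\nu$ attains its maximum. The average of a maximal plan and of any plan in $\PS$ is maximal, with the same hulls. Hence all maximal plans share the same hulls $L,L'$, and $y\in L(x)$, $x\in L'(y)$ hold $\PS$-a.e. Let $V(x)$ and $V'(y)$ be the vector spaces parallel to $L(x)$ and $L'(y)$.

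Fix a maximal $\gamma$. Taking convex hulls of compact sets, we find compact convex sets $C_n\subset C$ whose union contains $y-x$, $\gamma$-a.e. Let $\mathcal Q$ be the countable family of their intersections with closed dyadic cubes. Call $y$ \emph{regular for $x$} if $y-x\in\bigcup_nC_n$ and $\gamma_x(x+Q)>0$ for every $Q\in\mathcal Q$ containing $y-x$. For a.e.\ $x$, the regular points have full $\gamma_x$-measure, and their affine hull is $L(x)$.

\step{The spaces $V(x)$ and $V'(y)$ coincide} Apply Lemma \ref{switch} with $k=1$ and $Q_0,Q_1\in\mathcal Q$. By (c), both $x_0$ and $x_1$ belong to $L'(y_0)$. By (b), $V'(y_0)$ then meets $Q_0-Q_1$, $\kappa_t$-a.e. Letting $t\to0$ in (a), we see that $V'(y)$ meets $Q_0-Q_1$, $\sigma_0$-a.e.

Now let $E$ increase along a sequence which exhausts the admissible points, and let $Q_0,Q_1$ range over $\mathcal Q$. For $\gamma$-a.e.\ $(x,y)$ and every $y'$ regular for $x$, the space $V'(y)$ meets $Q_0-Q_1$ whenever $y-x\in Q_0$ and $y'-x\in Q_1$. These sets can be arbitrarily small, so $y-y'\in V'(y)$. Thus $V(x)\subset V'(y)$. Since $\nu$ is also absolutely continuous, the reverse inclusion holds by symmetry.

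This is true for every maximal plan, hence $\PS$-a.e. Therefore
\[
(x+V(x),L(x))=(L'(y),y+V'(y)),\qquad\PS\text{-a.e.}
\]
By (P3), $\mu_z$ and $\nu_z$ are carried by parallel affine spaces $X_z$ and $Y_z$ of the same dimension $k_z$, and $L(x)=Y_z$, $\mu_z$-a.e.

\step{An interior displacement} If $k_z=0$, then $\mu_z\otimes\nu_z$ is the only coupling of $\mu_z$ and $\nu_z$, and it is carried by $S$. So \eqref{null} forces $k_z\ge1$ a.e. Almost every $x$ has $k_z+1$ affinely independent regular points. As $\mathcal Q$ is countable, we can choose $k$, $Q_0,\dots,Q_k\in\mathcal Q$ and $E$ as in Lemma \ref{switch}, such that $k_{z_A(x)}=k$ on $E$ and any points $w_i\in Q_i$ are affinely independent.

Take $t$ with $\kappa_t\ne0$. By (c) and (P2), for $\kappa_t$-almost every family all the points have one label $z$, with $x_i\in X_z$, $y_i\in Y_z$ and $(x_0,y_k)\in\supp\mu_z\times\supp\nu_z$. The $w_i$ are the vertices of a simplex which is contained in $C$ and has full dimension in $Y_z-X_z$. By \eqref{bary}, $y_k-x_0$ is in its relative interior. So $S$ contains a neighborhood of $(x_0,y_k)$ in $X_z\times Y_z$. This contradicts \eqref{null}.
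\end{proof}

\subsection{The causal constraint}
Let $\mathsf g$ be the metric, with signature $(-,+,\dots,+)$, and $I^+\subset J^+$ the chronological relation. We use the following standard facts \cite{Ger70,ON83}. The set $I^+$ is open, and $J^+$ is closed and contains the diagonal. The endpoints of a causal curve which is not a null pregeodesic form a pair in $I^+$. There is a continuous function $\tau$ which increases strictly along future causal curves. The first exchange below is in the spirit of \cite{CDJ08}.

\begin{proof}[Proof of Theorem \ref{geom}-(c)]
By \eqref{null} and (P2), no piece charges $I^+$. For $(x,y)\in J^+\setminus I^+$ with $x\ne y$, choose in a Borel way a future null vector $\eta(x,y)$ at $x$ with $\exp_x\eta=y$. This is possible because the null vectors in the domain of $\exp$ form a $\sigma$-compact set. Let $\ell(x,y)$ be the closure of the maximal geodesic tangent to $\eta$. It is totally ordered by $J^+$, and it is a Borel function of $(x,y)$ with values in the Effros space of closed sets.

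\step{For $\gamma\in\PS$, $\ell(x,y)$ is a.e.\ a function of $x$} Put $\omega=\eta/|\eta|$ for an auxiliary Riemannian norm. If the claim fails, then for some $s>0$ the measure $\mu(dx)\gamma_x(dy_0)\gamma_x(dy_1)$ charges the set where $\omega(x,y_0)\ne\omega(x,y_1)$ and $|\eta(x,y_i)|\ge s$. Choose $(\bar x,\bar\omega_0,\bar\omega_1)$ with $\bar\omega_0\ne\bar\omega_1$ in the support of the corresponding law of $(x,\omega_0,\omega_1)$. Choose a vector $e$ with $\mathsf g(\bar\omega_0,e)>0>\mathsf g(\bar\omega_1,e)$.

We work in a chart on a convex normal neighborhood of $\bar x$, and decrease $s$ so that the geodesics $\exp_{\bar x}(r\bar\omega_i)$, $0\le r\le s$, stay in it. The function $\Phi(x',y)=\mathsf g(\exp_{x'}^{-1}y,\exp_{x'}^{-1}y)$ is smooth. At $x'=x$ and $y=\exp_x(s\omega)$ with $\omega$ null, it vanishes and its differential in $x'$ is $-2s\,\mathsf g(\omega,\cdot)$. By the mean value theorem, there are an open cone $W$ around $e$ and neighborhoods $O_i$ of $(\bar x,\bar\omega_i)$ such that
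\[
\Phi(x_1,\exp_{x_0}(s\omega_0))<0,\qquad\Phi(x_0,\exp_{x_1}(s\omega_1))<0
\]
for null $(x_i,\omega_i)\in O_i$ with $x_1-x_0\in W$. By continuity, the corresponding timelike vectors are future directed if the $O_i$ are small.

Let $\sigma_i$ be the restriction of $\gamma$ to $\{(x,\omega)\in O_i,\ |\eta|\ge s\}$. The first marginals of $\sigma_0$ and $\sigma_1$ have positive densities on a common set $E$ with $|E|>0$. As $|E\cap(E-w)|>0$ for small $w$, the restriction of $\sigma_0\otimes\sigma_1$ to $\{x_1-x_0\in W\}$ is nonzero. There, $(x_1,y_0)$ and $(x_0,y_1)$ are in $I^+$. By (P1), exchanging the targets produces a piece which charges $I^+$, a contradiction.

Reversing time, we see that $\ell(x,y)$ is also a.e.\ a function of $y$.

\step{A common label} Using countable mixtures, choose $\gamma^*\in\PS$ which maximizes $\mu(D)+\nu(D')$, where
\[
D=\{x;\gamma^*_x(y\ne x)>0\},\qquad D'=\{y;(\gamma^*)^y(x\ne y)>0\}.
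\]
We may assume that the densities of $\mu$ on $D$ and of $\nu$ on $D'$ are positive. Applying the claim to the plans $(\gamma+\gamma^*)/2$, we obtain Borel maps $\ell^+$ on $D$ and $\ell^-$ on $D'$ such that, $\PS$-a.e.\ outside the diagonal, $x\in D$, $y\in D'$ and $\ell(x,y)=\ell^+(x)=\ell^-(y)$.

Suppose that $\ell^+\ne\ell^-$ on a subset of $D\cap D'$ of positive volume. The two marginals of the off-diagonal part of $\gamma^*$ have a nonzero common minorant on this subset. Gluing along it gives triples $(x',x,y)$ such that the laws of $(x',x)$ and $(x,y)$ are pieces and $\ell(x',x)\ne\ell(x,y)$. The resulting causal curve has a corner at $x$, so $(x',y)\in I^+$. Passing to the pairs $(x',y)$ and $(x,x)$ again gives a piece which charges $I^+$. Hence $\ell^+=\ell^-$ a.e.\ on $D\cap D'$.

Put $\Lambda=\ell^+$ on $D$, $\Lambda=\ell^-$ on $D'\setminus D$, and $\Lambda(x)=\{x\}$ elsewhere. Then $\Lambda(x)=\Lambda(y)$, and this set contains $x$ and $y$, $\PS$-a.e.

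\step{Conclusion} By (P3), $\mu_z$ and $\nu_z$ are carried by one totally ordered set. On this set, $(x,y)\in J^+$ if and only if $\tau(x)\le\tau(y)$. Let $t$ be a median of $\tau$ under $\mu_z$. Since $\mu_z$ and $\nu_z$ have a coupling on $J^+$, we have $\nu_z(\tau\ge t)\ge\mu_z(\tau\ge t)\ge1/2$. Therefore
\[
\mu_z\otimes\nu_z(J^+)\ge\mu_z(\tau\le t)\,\nu_z(\tau\ge t)\ge1/4,
\]
which contradicts \eqref{null}.
\end{proof}

\end{document}
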